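# EXACT $LDL^T$ PRECONDITIONING AT THE CURRENT SHIFT CAN STALL THE INVERSE FREE KRYLOV SUBSPACE METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

The preconditioner of the Golub–Ye method for $Ax=\lambda Bx$ is modelled on an ideal case, in which $A-\rho_kB$ is factored exactly at each Rayleigh quotient $\rho_k$. This case is regarded as quadratically convergent. We ask how many factorizations it needs, assuming exact arithmetic, triangular factors and $\lambda_1<\rho_0<\lambda_2$. We show that it can converge to a number that is not an eigenvalue, and that it stalls for the finite difference Laplacian on the unit cube in dimension $d\ge2$. For a start with small eigenvalue error and small entrywise relative error, any fixed ordering, and a sufficiently small mesh size $h$, the first $k$ steps multiply the error by approximately $\prod_{i=1}^k(1-2^{-i})>0.2887$. Reordering between these steps cannot do essentially better than halve the error at each of them. With the natural ordering the stall lasts for at least order $h^{-1/2}$ steps, and at least order $h^{-2}$ steps are needed, with high probability, from small random perturbations of approximate eigenvectors that vanish near the last face. The results hold for every number of inner iterations.

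## 1 Introduction

A standard way to design a preconditioner is to identify an ideal one and then approximate it. For a symmetric indefinite matrix $LDL^T$ with $D=\mathrm{diag}(\pm1)$, a natural ideal is the positive definite matrix $LL^T$. The preconditioned matrix then has only the eigenvalues $\pm1$, and a Krylov method solves a linear system in two steps. This was observed by Gill, Murray, Ponceleón and Saunders [4]; see [13] for the related absolute value preconditioners.

Golub and Ye [5] used this idea for the smallest eigenvalue of a symmetric pencil $(A,B)$ with $B>0$. Their method minimizes the Rayleigh quotient over a Krylov subspace of $A-\rho_kB$, where $\rho_k$ is the current approximation. Their error bound consists of terms governed by the spectrum of the preconditioned matrix and a remainder of second order. If $A-\rho_kB=L_kD_kL_k^T$ is factored exactly and $\lambda_1<\rho_k<\lambda_2$, only the remainder survives, from which they concluded quadratic convergence [5, Section 5]. This motivates their use of incomplete factorizations. The method has since been implemented, extended to blocks and accelerated [9, 11, 1].

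The remainder, however, belongs to a transformed pencil that changes at every step. The known nonasymptotic bounds for preconditioned eigensolvers, such as [6], do not settle the matter, since they require the preconditioner to be spectrally equivalent to a positive definite member of the pencil. The closest related work concerns the last pivot. Newton's method for that pivot needs a shift below the smallest eigenvalue of the leading block of order $n-1$ [2], and the vector attached to it may be a poor approximate eigenvector [10]. We know of no analysis of the ideal iteration before the negative pivot has reached the last position.

In this paper, we ask how many exact factorizations the ideal iteration needs. For a general pencil and a fixed ordering, we prove a quadratic estimate whose target is the smallest eigenvalue of a leading block, and which therefore need not lead to $\lambda_1$. As long as the negative pivot changes position, the convergence is at best linear. If the smallest eigenvalues of the leading blocks are closely spaced and the start is sufficiently accurate, the first $k$ steps multiply the error by approximately

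$$Q_k=\prod_{i=1}^k(1-2^{-i}),\qquad Q_1,Q_2,Q_3,\ldots=\tfrac12,\ \tfrac38,\ \tfrac{21}{64},\ \ldots\ \longrightarrow\ 0.288788\ldots \tag{1}$$

These numbers do not depend on the pencil. For the Laplacian in two or more dimensions, we show that the spacing condition holds for every ordering on fine grids, and we prove polynomial lower bounds on the iteration count for the natural ordering. The results do not concern preconditioners with a fixed shift, which are the ones recommended for practice in [5].

Section 2 reduces the iteration to a projection on a plane, and Section 3 analyzes it for general pencils. Sections 4 and 5 treat the Laplacian, first with arbitrary orderings and then with the natural one. Section 6 contains concluding remarks, and the Appendix proves an inequality for exponential sums.

## 2 The Exactly Preconditioned Method

Let $A,B$ be real symmetric of order $n$ with $B>0$, and let $\lambda_1<\lambda_2\le\dots\le\lambda_n$ be the eigenvalues of $(A,B)$. Let $Au=\lambda_1Bu$ with $u^TBu=1$, and write

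$$\gamma=\lambda_2-\lambda_1,\qquad \rho(x)=\frac{x^TAx}{x^TBx},\qquad [x,z]_t=x^T(A-tB)z .$$

The following is Algorithm 4 of [5] with the exact factorization.

**Algorithm 1:** Exactly Preconditioned Inverse Free Method.

> Input $m\ge1$ and $x_0$ with $\lambda_1<\rho_0=\rho(x_0)<\lambda_2$.
> For $k=0,1,2,\dots$
> &emsp; Choose an ordering of the unknowns;
> &emsp; Factor $A-\rho_kB=L_kD_kL_k^T$, with $L_k$ nonsingular and lower triangular in that ordering and $D_k=\mathrm{diag}(\pm1)$;
> &emsp; Set $T_k=(L_kL_k^T)^{-1}(A-\rho_kB)$;
> &emsp; Let $x_{k+1}$ minimize $\rho$ on $\mathrm{span}\{x_k,T_kx_k,\dots,T_k^mx_k\}$, and set $\rho_{k+1}=\rho(x_{k+1})$.
> End

We call the ordering *fixed* if it is the same at all steps. The algorithm stops if it meets a zero pivot, and all statements below refer to the iterates that it produces. The error and the gain at step $k$ are

$$\delta_k=\rho_k-\lambda_1,\qquad s_k=\rho_k-\rho_{k+1}.$$

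### 2.1 The search space

Given an ordering, let $V_j=\mathrm{span}\{e_1,\dots,e_j\}$, let $\theta_j$ be the minimum of $\rho$ on $V_j$, and let $w_j$ be a minimizer. Thus

$$\infty=\theta_0>\theta_1\ge\dots\ge\theta_n=\lambda_1 .$$

By interlacing, all other eigenvalues of the leading pencils are at least $\lambda_2$. Hence, for $\lambda_1<t<\lambda_2$, the factorization $A-tB=LDL^T$ exists exactly when $t$ is none of the $\theta_j$. We call such a $t$ *regular*, and define $j(t)$ by $\theta_{j(t)}<t<\theta_{j(t)-1}$.

**Proposition 1** *Let $t$ be regular and $j=j(t)$. The only negative entry of $D$ is in position $j$, and $y(t)=L^{-T}e_j$ satisfies*

$$y(t)\in V_j,\qquad [v,y(t)]_t=0\ \ (v\in V_{j-1}),\qquad [y(t),y(t)]_t<0. \tag{2}$$

*For every $m\ge1$, the search space at step $k$ is the plane $\mathrm{span}\{x_k,y(\rho_k)\}$.*

**Proof** The position of the negative entry follows from Sylvester's law of inertia, applied to the leading blocks. Since $L^{-T}$ is upper triangular and $(A-tB)y(t)=-Le_j$, we obtain (2).

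For $t=\rho_k$ we have $T_k=L^{-T}DL^T$. Hence $T_k^2=I$ and

$$T_kx_k=x_k-2(e_j^TL^Tx_k)\,y(t).$$

The nonzero vector $\hat x=L^Tx_k$ satisfies $\hat x^TD\hat x=0$, so its $j$th entry is nonzero. Finally, $x_k$ and $y(t)$ are independent because $\rho(y(t))<\rho_k$. $\square$

We write $j_k=j(\rho_k)$ and $y_k=y(\rho_k)$. Note that $s_k>0$.

### 2.2 The projection step

A vector with $\rho(x)<\lambda_2$ has $u^TBx\ne0$. From now on, $x_k$, $y(t)$ and $w_j$ (for $\theta_j<\lambda_2$) are *normalized* by $u^TBx=1$. For normalized vectors $x=u+f$ and $z=u+f'$,

$$[x,z]_t=-(t-\lambda_1)+[f,f']_t,\qquad [f,f]_t\ge(\lambda_2-t)f^TBf . \tag{3}$$

In particular, for $t<\lambda_2$, the form $[\cdot,\cdot]_t$ is positive definite on differences of normalized vectors. If $\rho(x),\rho(z)\le\rho_0$, then (3) with $t=\rho_0$ gives

$$|x^TBz-1|\le\frac{\delta_0}{\gamma-\delta_0}. \tag{4}$$

With this normalization, we can write

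$$x_{k+1}=\alpha_kx_k+(1-\alpha_k)y_k,\qquad \tau_k=\alpha_0\alpha_1\cdots\alpha_{k-1},\qquad \tau_0=1 .$$

For a fixed ordering, $j_k$ is nondecreasing, and therefore

$$x_{k+1}-\tau_{k+1}x_0\in V_{j_k}. \tag{5}$$

Put $g_k=-[x_k,y_k]_{\rho_k}$ and $\eta_k=-[y_k,y_k]_{\rho_k}>0$. The Galerkin conditions

$$[x_{k+1},x_k]_{\rho_{k+1}}=[x_{k+1},y_k]_{\rho_{k+1}}=0 \tag{6}$$

then read

$$(1-\alpha_k)g_k=s_k\,x_{k+1}^TBx_k,\qquad \alpha_kg_k+(1-\alpha_k)\eta_k=s_k\,x_{k+1}^TBy_k. \tag{7}$$

**Lemma 1** *There are absolute constants $\epsilon_0,C>0$ such that, if $\epsilon\le\epsilon_0$, $\delta_0\le\epsilon\gamma$ and $\eta_k\le10\epsilon g_k$, then*

$$|\alpha_k-\tfrac12|\le C\epsilon,\qquad |s_k/g_k-\tfrac12|\le C\epsilon .$$

**Proof** By (4), both $B$-products in (7) are $1+O(\epsilon)$. Dividing the second equation by the first gives

$$\frac{\alpha_k}{1-\alpha_k}+\frac{\eta_k}{g_k}=1+O(\epsilon).$$

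This yields the estimate for $\alpha_k$. The first equation then yields the estimate for $s_k$. $\square$

Thus, when $y_k$ is hardly better than $x_k$, the new iterate is nearly their midpoint.

## 3 Convergence Analysis

Throughout this section the ordering is fixed. We first determine what the quadratic estimate says. Its proof uses the classical relation between the Rayleigh quotient and Newton's method for a pivot (cf. [2]).

**Theorem 1** *With $j=j_k$,*

$$\rho_{k+1}-\theta_j\le\frac{(\rho_k-\theta_j)^2}{\theta_{j-1}-\theta_j}. \tag{8}$$

*If $x_0\in V_{j_0}$, then $\rho_k$ either reaches $\theta_{j_0}$ and stops or converges to it quadratically, whether or not $\theta_{j_0}$ is an eigenvalue of $(A,B)$.*

**Proof** If $j=1$, then $\rho(y_k)=\theta_1$ and (8) is clear. Let $j\ge2$, and denote leading blocks by $A_j,B_j$. For $t<\theta_{j-1}$, the $j$th pivot is

$$\phi(t)=\frac{\det(A_j-tB_j)}{\det(A_{j-1}-tB_{j-1})}=\min\{[v,v]_t:\ v\in V_j,\ e_j^Tv=1\}.$$

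At $t=\rho_k$ the minimizer $v$ is a multiple of $y_k$, and $\phi'(t)=-v^TBv$. Hence $t-\rho(y_k)=\phi(t)/\phi'(t)$.

Let $a_1\le b_1\le a_2\le\dots\le b_{j-1}\le a_j$ be the interlacing eigenvalues of the two leading pencils, so that $a_1=\theta_j$ and $b_1=\theta_{j-1}$. Then

$$0<\frac{\phi'(t)}{\phi(t)}=\frac1{t-a_1}+\sum_{i<j}\Big(\frac1{b_i-t}-\frac1{a_{i+1}-t}\Big)\le\frac1{t-\theta_j}+\frac1{\theta_{j-1}-t}.$$

Together with $\rho_{k+1}\le\rho(y_k)$, this gives (8).

If $x_0\in V_{j_0}$, then by induction $x_k\in V_{j_0}$, so that $\rho_k\ge\theta_{j_0}$, and $j_k=j_0$ unless equality holds. By (8), the ratio $(\rho_k-\theta_{j_0})/(\theta_{j_0-1}-\theta_{j_0})<1$ is at most the square of its previous value. $\square$

**Example 1:** Let $A=\mathrm{tridiag}(-1,2,-1)$ have order 4, let $B=I$, and let $x_0$ be a multiple of $(1,1,1,0)^T$. Then $\rho_0=2/3$ lies between $\lambda_1\approx0.382$ and $\lambda_2\approx1.382$. Since $\theta_2=1$ and $\theta_3=2-\sqrt2$, we have $j_0=3$. The iteration ends at $2-\sqrt2\approx0.586$, which is not an eigenvalue of $A$.

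For $j=n$, Theorem 1 confirms the quadratic convergence asserted in [5] on the interval $(\lambda_1,\theta_{n-1})$. The next result applies on the way to that interval, for every start.

**Theorem 2** *If $j_k>j_{k-1}$, then*

$$\frac{\delta_{k+1}}{\delta_k}\ge\frac{\lambda_2-\rho_{k-1}}{\lambda_2-\rho_k}\cdot\frac{\delta_k}{\delta_{k-1}} .$$

*Consequently, if $j_0<j_1<\dots<j_k$, then $\delta_{k+1}/\delta_k\ge(1-\delta_0/\gamma)\,\delta_1/\delta_0$.*

**Proof** In the form $[\cdot,\cdot]_{\rho_k}$, the vector $y_{k-1}$ is orthogonal to $x_k$ by (6) and to $y_k$ by (2). It is therefore orthogonal to $x_{k+1}$. Write $y_{k-1}=u+f$ and $x_{k+1}=u+f'$. By (3) and the Cauchy–Schwarz inequality,

$$\delta_k^2=[f,f']_{\rho_k}^2\le[f,f]_{\rho_k}[f',f']_{\rho_k}.$$

Here $[f',f']_{\rho_k}\le[f',f']_{\rho_{k+1}}=\delta_{k+1}$. Expanding $f$ in eigenvectors and using (2) and (3), we also have

$$[f,f]_{\rho_k}\le\frac{\lambda_2-\rho_k}{\lambda_2-\rho_{k-1}}[f,f]_{\rho_{k-1}}\le\frac{\lambda_2-\rho_k}{\lambda_2-\rho_{k-1}}\,\delta_{k-1}.$$

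This proves the first inequality. The second follows by telescoping. $\square$

We now derive (1). When the pivot moves, all earlier vectors $y_i$ are orthogonal to $y_k$ and contribute nothing to $g_k$. Progress then comes only from the share of $x_0$ that remains in $x_k$, and each step halves that share.

**Theorem 3** *There are absolute constants $\epsilon_0,C>0$ with the following property. Let $0<\epsilon\le\epsilon_0$, $\delta_0\le\epsilon\gamma$ and $\omega>0$. Suppose that, for all regular $t\le\rho_0$,*

$$t-\theta_{j(t)}\le\omega,\qquad \big|[x_0-u,y(t)]_t\big|\le\epsilon(t-\lambda_1). \tag{9}$$

*Let $K$ be the first index with $\tau_K\delta_0<\omega/\epsilon$, or the last index if the algorithm stops earlier. Then*

$$\Big|\frac{\delta_k}{\delta_0}-Q_k\Big|\le C\epsilon \tag{10}$$

*for $k\le K$, and in particular whenever $3^k\omega\le\epsilon\delta_0$. Moreover, $\tau_k\ge3^{-k}$ for $k\le K$, and $s_k>3\omega$ for $k<K$.*

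**Proof** We show by induction that, for $i<K$ and an absolute constant $C_1$,

$$|\alpha_i-\tfrac12|\le C_1\epsilon,\qquad \Big|\frac{s_i}{\tau_i\delta_i}-\frac12\Big|\le C_1\epsilon,\qquad s_i>3\omega. \tag{11}$$

Suppose that (11) holds for all $i<k$. For small $\epsilon_0$ we then have $\tau_k\ge3^{-k}$. Also, $s_i/\delta_i$ lies between the two numbers $(\frac12\pm C_1\epsilon)^{i+1}$. Since $\delta_k/\delta_0=\prod_{i<k}(1-s_i/\delta_i)$,

$$\Big|\frac{\delta_k}{\delta_0}-Q_k\Big|\le\sum_{i\ge1}\Big((\tfrac12+C_1\epsilon)^i-(\tfrac12-C_1\epsilon)^i\Big)\le C\epsilon .$$

This is (10). It implies $\delta_k\ge\delta_0/4$ for small $\epsilon_0$.

Now let $k<K$. If $k\ge1$, then $s_{k-1}>\omega$ and (9) give $j_k>j_{k-1}$. By (5), $x_k-\tau_kx_0\in V_{j_k-1}$, and this is trivial for $k=0$. Since $[u,y_k]_{\rho_k}=-\delta_k$, we obtain from (2) and (9) that

$$g_k=-\tau_k[x_0,y_k]_{\rho_k},\qquad |g_k-\tau_k\delta_k|\le\epsilon\tau_k\delta_k. \tag{12}$$

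Hence $g_k\ge\tau_k\delta_0/5\ge\omega/(5\epsilon)$. On the other hand, $\rho(y_k)\ge\theta_{j_k}$, so

$$\eta_k=(\rho_k-\rho(y_k))\,y_k^TBy_k\le2\omega\le10\epsilon g_k .$$

Lemma 1 and (12) give the first two estimates of (11) for $i=k$, with a constant determined by Lemma 1 alone. They also give $s_k\ge g_k/3\ge\omega/(15\epsilon)>3\omega$. This completes the induction.

Finally, $\tau_K\delta_0<\omega/\epsilon$ implies $3^K\omega>\epsilon\delta_0$. Thus every iterate with $3^k\omega\le\epsilon\delta_0$ has $k\le K$. $\square$

## 4 The Model Problem - I

Let $B=I$, and let $A$ be the standard $(2d+1)$-point Dirichlet Laplacian on the unit cube, with $d\ge2$, $h=1/(N+1)$, $N\ge2$ and $n=N^d$. For $d=2$ this is the matrix of Examples 2 and 4 in [5]. In this section and the next, $C$ and $c$ denote positive constants that depend only on $d$, unless stated otherwise. Entries of vectors are written $x(i)$, and vector inequalities are entrywise.

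The orthonormal eigenvectors and the eigenvalues are indexed by $p\in\{1,\dots,N\}^d$:

$$u_p(i)=(2h)^{d/2}\prod_{r=1}^d\sin(p_ri_r\pi h),\qquad \Lambda_p=\frac4{h^2}\sum_{r=1}^d\sin^2\frac{p_r\pi h}2 .$$

Here $u=u_{(1,\dots,1)}>0$. We use the elementary facts

$$4|p|^2\le\Lambda_p\le\pi^2|p|^2,\qquad\gamma\ge12,\qquad |u_p|\le p_1\cdots p_d\,u,\qquad A^{-1}\ge0 .$$

Put $\omega_h=1/\log(1/h)$ for $d=2$, and $\omega_h=h^{d-2}$ for $d\ge3$.

We shall see that adding one grid point changes $\theta_j$ very little, whatever the ordering. This is a discrete form of the known principle that holes of small capacity have little effect on Dirichlet eigenvalues [12].

**Lemma 2** *Take any ordering, and let $t\le\lambda_1+1$. Let either $y=y(t)$ with $t$ regular, or $y=w_j$ with $t=\theta_j$. Put $\mu=(tI-A)y$. Then*

$$\mu\ge0,\qquad \mu^Tu=t-\lambda_1,\qquad 0\le y\le(1+C(t-\lambda_1))\,u. \tag{13}$$

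*In the first case, moreover, $t-\theta_{j(t)}\le C\omega_h$ and $\mu^Ty\le C\omega_h$.*

**Proof** In the first case, let $j=j(t)$. The leading block of order $j-1$ of $A-tI$ is positive definite with nonpositive off-diagonal entries, so its inverse is nonnegative. By (2), $y\ge0$, the entries of $\mu$ before the $j$th vanish, and $\mu(j)>0$.

In the second case, $|w_j|$ is also a minimizer and $\theta_j$ is a simple eigenvalue of the leading block. Hence $y\ge0$, and the first $j$ entries of $\mu$ vanish.

In both cases, the later entries of $\mu$ are nonnegative because of the signs of the entries of $A$. Also $\mu^Tu=(t-\lambda_1)u^Ty=t-\lambda_1$.

From $y+A^{-1}\mu=tA^{-1}y$ we get $y\le tA^{-1}y\le(tA^{-1})^{2d}y$. For $p\ne(1,\dots,1)$,

$$|u_p^Ty|=\frac{|u_p^T\mu|}{\Lambda_p-t}\le p_1\cdots p_d\,(t-\lambda_1).$$

Since $\sum_p(p_1\cdots p_d)^2\Lambda_p^{-2d}\le C$, expansion in eigenvectors gives

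$$y+A^{-1}\mu\le(tA^{-1})^{2d}y\le\big((t/\lambda_1)^{2d}+C(t-\lambda_1)\big)u .$$

This proves (13), and it also shows that

$$\mu(i)\le C\,u(i)/(A^{-1})_{ii}\quad\text{for all } i. \tag{14}$$

Next we claim that $u(i)^2/(A^{-1})_{ii}\le C\omega_h$. For $d\ge3$, this follows from $u(i)^2\le(2h)^d$ and $(A^{-1})_{ii}\ge1/A_{ii}=h^2/(2d)$. For $d=2$, use

$$\sin^2\varphi\le2\big(\sin^2(2a-1)\varphi+\sin^22a\varphi\big).$$

It shows that the sum of $u_p(i)^2$ over $p\in\{2a-1,2a\}\times\{2b-1,2b\}$ is at least $u(i)^2/4$. Therefore

$$(A^{-1})_{ii}=\sum_p\frac{u_p(i)^2}{\Lambda_p}\ge c\,u(i)^2\sum_{1\le a,b\le N/2}\frac1{a^2+b^2}\ge c\,u(i)^2\log\frac1h .$$

Finally, in the first case we have

$$\mu^Ty=\mu(j)y(j),\qquad (t-\theta_j)\,w_j^Ty=w_j^T\mu=\mu(j)w_j(j). \tag{15}$$

Both right-hand sides are at most $C\omega_h$, by (13), (14) and the claim. Since $w_j^Ty\ge10/11$ by (4), the proof is complete. $\square$

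We call a normalized start *$\epsilon$-accurate* if

$$0<\delta_0\le\epsilon\qquad\text{and}\qquad|x_0-u|\le\epsilon u .$$

For example, $u+\sigma u_{(2,1,\dots,1)}$ is $\epsilon$-accurate for a sufficiently small $\sigma\ne0$ independent of $h$, and its error $\delta_0$ stays bounded away from zero as $h\to0$.

**Theorem 4** *There are $\epsilon_0,C>0$, depending only on $d$, such that the following hold for every $\epsilon$-accurate start with $\epsilon\le\epsilon_0$.*

*(a) For any fixed ordering, $|\delta_k/\delta_0-Q_k|\le C\epsilon$ whenever $C3^k\omega_h\le\epsilon\delta_0$.*

*(b) If the ordering is chosen in any way at each step, then $\delta_{k+1}\ge(\frac12-C\epsilon)\delta_k$ whenever $C9^k\omega_h\le\epsilon\delta_0$.*

**Proof** By Lemma 2, the first condition in (9) holds with $\omega=C\omega_h$. The second holds because

$$\big|[x_0-u,y(t)]_t\big|=|\mu^T(x_0-u)|\le\epsilon\mu^Tu=\epsilon(t-\lambda_1).$$

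Thus (a) follows from Theorem 3.

For (b), suppose inductively that $\frac13\le\alpha_i\le\frac23$ and $\delta_{i+1}\ge\delta_i/3$ for $i<k$. Then $x_k$ is a convex combination of $x_0,y_0,\dots,y_{k-1}$, and (13) gives

$$3^{-k}(1-\epsilon)u\le x_k\le(1+C\epsilon)u .$$

Multiplying by the nonnegative row vector $y_k^T(\rho_kI-A)$, we find

$$\tfrac12\,9^{-k}\delta_0\le g_k\le(1+C\epsilon)\delta_k .$$

Since $\eta_k\le C\omega_h$, the condition on $k$, with a sufficiently large constant, makes Lemma 1 applicable. It gives $\alpha_k=\frac12+O(\epsilon)$ and $s_k\le(\frac12+C\epsilon)\delta_k$, which completes the induction. $\square$

Since $Q_1=\frac12$, the constant $\frac12$ in (b) cannot be increased.

**Remark:** Part (b) also holds with $2\times2$ pivots, if each pivot block is diagonalized orthogonally and absorbed into $L_k$. The search space is still the plane through $x_k$ and the column $y$ of $L_k^{-T}$ that belongs to the negative entry of $D_k$. On its pivot block, $y$ is an eigenvector for the smallest eigenvalue of a matrix with nonpositive off-diagonal entries, so it is nonnegative there. As in Lemma 2, $y\ge0$ and $\mu\ge0$, and (13) and (14) follow. The sum $\eta_k=\mu^Ty$ has at most two nonzero terms, so $\eta_k\le C\omega_h$. The proof of (b) uses nothing else.

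## 5 The Model Problem - II

Theorem 4 covers a number of steps that grows only slowly as $h\to0$. We now show that the stall lasts much longer for the natural ordering.

*Layer $i$* consists of the grid points with last index $i$. By a *natural ordering* we mean a fixed ordering that lists layer 1, then layer 2, and so on. The minimum of $\rho$ over vectors supported in the first $J$ layers is

$$\Theta_J=\nu+\frac4{h^2}\sin^2\frac{\pi}{2J+2},\qquad \nu=\frac{4(d-1)}{h^2}\sin^2\frac{\pi h}2 .$$

For small $h$, the inequality $\Theta_J\le\lambda_1+1$ implies

$$J-1\ge\frac1{2h},\qquad ch\le\Theta_{J-1}-\Theta_J\le C_2h, \tag{16}$$

where $C_2$ is a constant.

**Theorem 5** *There are $\epsilon_0,c,C>0$, depending only on $d$, with the following property. Use a natural ordering and an $\epsilon$-accurate start with $\epsilon\le\epsilon_0$, and let $h\le c\,\epsilon^5\delta_0^2$. Then*

$$\Big|\frac{\delta_k}{\delta_0}-Q_k\Big|\le C\epsilon\qquad\text{for all } k\le c\sqrt{\epsilon/h}.$$

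After step $K$ of Theorem 3, the iterates need not be midpoints, and an extrapolation might restore the lost share of $x_0$. We exclude this as follows. The first $K$ steps leave a sharp feature in $x_K$, and too few later vectors $y_l$ are available to cancel it. Any extrapolation that amplifies $x_0$ must therefore amplify this feature too.

**Proof** By (16) and the proof of Theorem 4(a), Theorem 3 applies with $\omega=C_2h$. Let $K$ be as in that theorem. We may assume that step $K$ is carried out, since otherwise nothing remains to be proved. The assumption on $h$ gives $K\ge1$ and

$$3^{-K}\le\tau_K<\frac{C_2h}{\epsilon\delta_0}\le\epsilon^2 . \tag{17}$$

Let $J$ be the layer containing position $j_K$. Since $s_{K-1}>3\omega$, (16) shows that $y_0,\dots,y_{K-1}$ vanish on layers $J-1$ and $J$. On these two layers, therefore, $x_K=\tau_Kx_0$.

*Reduction to one dimension.* Let $\psi$ be the positive unit eigenvector of the $(d-1)$-dimensional discrete Laplacian. Let $\bar x(i)$ be the inner product of $\psi$ with the part of $x$ in layer $i$, and put $\bar x(0)=0$. Define $\partial x\in\mathbb R^J$ by

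$$\partial x(i)=h^{-1}\big(\bar x(i+1)-\bar x(i)\big),\qquad 0\le i\le J-1 .$$

Then $\|\partial x\|^2\le x^TAx$, and hence

$$\|\partial f\|^2\le C[f,f]_t\qquad(u^Tf=0,\ \ \lambda_1\le t\le\lambda_1+1). \tag{18}$$

For $l\ge K$, define $\kappa_l\in(0,\pi)$ by $\rho_l=\nu+4h^{-2}\sin^2(\kappa_l/2)$. By (2), $(A-\rho_lI)y_l$ vanishes on layers $1,\dots,J-1$. The resulting three term recurrence gives $\bar y_l(i)=a_l\sin(i\kappa_l)$ for $0\le i\le J$, so that

$$\partial y_l(i)=2a_lh^{-1}\sin(\kappa_l/2)\cos\big((i+\tfrac12)\kappa_l\big). \tag{19}$$

*The feature in $x_K$.* Put $z=\partial(x_K-y_K)$. The vector $y_K$ vanishes beyond layer $J$, so $1=u^Ty_K\le|a_K|(2/h)^{1/2}$. Also $\pi h\le\pi/(J+1)<\kappa_K<\pi/J$. Thus $\sin(\kappa_K/2)\ge h$, and for $l=K$ the cosine in (19) has modulus at least $\frac12$ at $i=J-1$. It follows that

$$|\partial y_K(J-1)|\ge(h/2)^{1/2}.$$

On the other hand, by (17) and the assumption on $h$,

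$$|\partial x_K(J-1)|\le\tau_K(x_0^TAx_0)^{1/2}\le h^{1/2}/5 .$$

Since $j_K>j_{K-1}$, formula (12) holds for $k=K$ and gives $g_K\le2\omega/\epsilon$. Moreover, $[x_K-y_K,x_K-y_K]_{\rho_K}=2g_K-\eta_K$. Using (18), we obtain

$$|z(J-1)|\ge\tfrac12h^{1/2},\qquad\|z\|\le C(h/\epsilon)^{1/2}. \tag{20}$$

*The feature cannot be cancelled.* Fix $k$ with $K\le k\le c\sqrt{\epsilon/h}$ such that step $k$ is carried out. Let

$$F=\mathrm{span}\{\partial y_K,\dots,\partial y_k\},\qquad S(x)=\mathrm{dist}(\partial x,F).$$

By (19), each $f\in F$ is a sum of at most $2k$ exponentials with bases on the unit circle. Theorem 7 of the Appendix, with $M=J-1\ge1/(2h)$, gives $|f(J-1)|\le\chi\|f\|$, where $\chi=12c\sqrt\epsilon$. Therefore

$$\tfrac12h^{1/2}\le|z(J-1)|\le\|z-f\|+\chi\|f\|\le(1+\chi)\|z-f\|+\chi\|z\| .$$

For small $c$, we have $\chi\le1$, and (20) gives $\chi\|z\|\le\frac14h^{1/2}$. Hence

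$$S(x_K)=\mathrm{dist}(z,F)\ge\tfrac18h^{1/2}.$$

Let $a=\alpha_K\cdots\alpha_k$. Then $x_{k+1}-ax_K$ is a combination of $y_K,\dots,y_k$. By (18) and (6),

$$\frac{a^2h}{64}\le S(x_{k+1})^2\le\|\partial(x_{k+1}-y_k)\|^2\le C[y_k,y_k]_{\rho_{k+1}}\le Cs_k. \tag{21}$$

*The gain is small.* Let $\theta=\theta_{j_k}$, $w=w_{j_k}$ and $\mu=(\theta I-A)w$. The vector $\mu$ is orthogonal to $V_{j_k}$. By (3) and (5),

$$0\le[x_{k+1}-w,x_{k+1}-w]_\theta=(\rho_{k+1}-\theta)\|x_{k+1}\|^2+2\tau_{k+1}\,\mu^Tx_0 .$$

Here $\|x_{k+1}\|\ge1$ and $\tau_{k+1}=a\tau_K$, while $0\le\mu^Tx_0\le2\delta_0$ by (13). Thus

$$\theta-\rho_{k+1}\le4|a|\tau_K\delta_0\le4|a|\omega/\epsilon .$$

Adding $\rho_k-\theta\le\omega$ and using (21), we get $s_k\le Ch+C\epsilon^{-1}(hs_k)^{1/2}$. This implies

$$s_k\le Ch/\epsilon^2 .$$

The total gain from step $K$ to step $c\sqrt{\epsilon/h}$ is therefore at most $Ch^{1/2}\epsilon^{-3/2}\le C\epsilon\delta_0$. Finally, (17) gives $0\le Q_K-Q_k\le2^{-K}\le\epsilon$. The theorem now follows from (10) at index $K$. $\square$

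The starts in the second part of Theorem 1 are special, and one might expect a random perturbation to free them. We show that the escape is very slow, however small the perturbation is.

**Theorem 6** *Let $0<\beta<1$, and use a natural ordering. Let $v\ne0$ be supported in the first $J_0\le(1-\beta)N$ layers, with $\rho(v)<\lambda_1+1$. Let $\xi$ have independent entries, uniform on $[-1,1]$. There is $c>0$, depending only on $d$ and $\beta$, such that for $h\le c$ the following holds with probability at least $1-e^{-cn}$. For every $\sigma$ with $\rho(v+\sigma\xi)\le\lambda_1+1$, the iteration started from $v+\sigma\xi$ satisfies*

$$\delta_k\ge c\qquad\text{for all }k\le ch^{-2}.$$

For example, on fine grids $v$ may be the lowest eigenvector on the first $\lfloor0.96N\rfloor$ layers. When $d=2$, the number of factorizations is then at least proportional to the order of the matrix.

**Proof** In this proof the constants may also depend on $\beta$. Let $J_1=\lfloor(1-\beta/2)N\rfloor$. Choose at least $cn$ disjoint pairs $(i,i')$ of neighbouring grid points beyond layer $J_1$. By Hoeffding's inequality, with probability at least $1-e^{-cn}$,

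$$\sum_{(i,i')}(\xi(i)-\xi(i'))^2\ge ch^{-d}. \tag{22}$$

We assume (22) from now on.

We first sharpen Lemma 2. Let $y,t,\mu,j$ be as in that lemma, with position $j$ in layer $J$. On the first $J$ layers, $Ay\le ty\le Ch^{d/2}$. Let $b$ have the value $h^2i(J+1-i)/2$ on layer $i\le J$ and vanish elsewhere. Then $Ab\ge1$ on the first $J$ layers. The leading block has a nonnegative inverse, so $y\le Ch^{d/2}b$. In particular, $y\le Ch^{d/2+1}$ on layers $J-1$ and $J$.

The vector $\mu$ is supported in layers $J$ and $J+1$, so its entries are at most $Ch^{d/2-1}$. With (15), this yields

$$\|\mu\|_1\le Ch^{-d/2},\qquad \rho_k-\theta_{j_k}\le Ch^d\le Ch^2. \tag{23}$$

We next claim that

$$\rho(x)\ge\theta_j-Ch^2\quad\text{for }0\ne x\in V_j+\mathrm{span}\{x_0\},\quad J_0N^{d-1}\le j\le J_1N^{d-1}. \tag{24}$$

This is clear for $x\in V_j$. Since $v\in V_j$, any other $x$ can be scaled to the form

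$$x=aw_j+f+\xi',\qquad f\in V_j,\quad f^Tw_j=0,$$

where $\xi'$ is $\xi$ with its first $j$ entries set to zero.

Put $\theta=\theta_j\le\rho(v)$ and $\mu=(\theta I-A)w_j$. Let $J$ be the layer of position $j$, and let $\xi''$ be the part of $\xi'$ in layers $J$ and $J+1$. Then

$$[x,x]_\theta=[f,f]_\theta+2f^TA\xi''-2a\,\mu^T\xi'+[\xi',\xi']_\theta .$$

By interlacing, $f^TAf\ge\lambda_2f^Tf$, so $[f,f]_\theta\ge c\,f^TAf$. The first two terms together are therefore at least

$$-C\xi''^TA\xi''\ge-Ch^{-1-d}.$$

By (22), the last term is at least $ch^{-2-d}-Ch^{-d}$. For small $h$, it follows from (23) that

$$[x,x]_\theta\ge ch^{-2-d}-C|a|h^{-d/2}\ge-Ca^2h^2\ge-Ch^2x^Tx .$$

This proves (24).

In particular, $\rho_0\ge\Theta_{J_0}-Ch^2$. As long as $\rho_k>\Theta_{J_1}$, we may apply (24) with $j=\max\{j_k,J_0N^{d-1}\}$. By (5) and (23),

$$\rho_{k+1}\ge\min\{\rho_k,\Theta_{J_0}\}-Ch^2 .$$

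By (16), both $\Theta_{J_0}-\Theta_{J_1}$ and $\Theta_{J_1}-\lambda_1$ are bounded below by a positive constant. The theorem follows. $\square$

**Remark:** This proof uses only that $\rho_k$ decreases and that $x_{k+1}\in V_{j_k}+\mathrm{span}\{x_0\}$. Theorem 6 therefore remains true if previous iterates, or all previous search spaces, are included in the projection.

## 6 Concluding Remarks

We have shown that a preconditioned matrix with spectrum $\{-1,1\}$ does not ensure fast convergence of the inverse free method. A step depends on the factorization only through the vector $y_k$. For triangular factors of the discrete Laplacian on a fine grid, this vector is hardly better than the current iterate.

Two comparisons locate the cause. First, with the Cholesky factorization of $A$ as a fixed preconditioner, the search space contains $A^{-1}x_k$. The classical bound for inverse iteration (see [6]) then contracts $\delta_k/(\lambda_2-\rho_k)$ by at least $(\lambda_1/\lambda_2)^2$, which is about $0.16$ for $d=2$. In the range of Theorem 4(b), this one factorization does better at each step than refactoring with any pivoting.

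Second, any $y$ with $[y,y]_{\rho_k}<0$ arises from an exact factorization with a possibly nontriangular $L_k$. One completes $y$ to a basis that is orthogonal in this form and scales it. For $\delta_k<\gamma/2$, the vector $y=(A-\rho_kB)^{-1}Bx_k$ is admissible, and the step is then at least as good as one of the cubically convergent Rayleigh quotient iteration. Factorizations with the same $D_k$ can thus give either stagnation or cubic convergence.

We do not know whether the exponent $\frac12$ in Theorem 5 is sharp, or whether a polynomial lower bound holds for every ordering. We have not treated incomplete factorizations or rounding errors. For $m\ge2$, rounding errors may enlarge the search space beyond the plane of Proposition 1.

## A Appendix. An Endpoint Bound for Exponential Sums

The following is a discrete form of an inequality of Kós [7], proved by the same method; see also [3].

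We use a lemma of Halász: for every integer $\ell\ge1$ there is a polynomial $H$ of degree at most $\ell$ with $H(0)=1$, $H(1)=0$ and $|H|\le e^{2/\ell}$ on the unit circle. It follows from the result of Lachance, Saff and Varga [8] that the least possible maximum is $\sec^{\ell+1}\frac{\pi}{2(\ell+1)}$.

**Theorem 7** *Let $f(i)=\sum_{l=1}^rc_l\zeta_l^{\,i}$ with $|\zeta_l|=1$, and let $M\ge8r^2$ be an integer. Then*

$$|f(M)|^2\le\frac{16r^2}{M}\sum_{i=0}^{M-1}|f(i)|^2 .$$

**Proof** Take $\ell=\lfloor M/r\rfloor\ge M/(2r)$, and put

$$P(z)=\prod_{l=1}^rH(\zeta_lz)=\sum_{i=0}^Mp_iz^i .$$

Then $p_0=1$ and $P(\zeta_l^{-1})=0$ for every $l$. Hence $\sum_{i=0}^Mp_if(M-i)=0$. By Parseval's identity,

$$\sum_{i\ge1}|p_i|^2\le e^{4r/\ell}-1\le e^{8r^2/M}-1\le\frac{16r^2}M .$$

The Cauchy–Schwarz inequality completes the proof. $\square$
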